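# A SHORT PROOF OF THE XIA–STRODIOT–NGUYEN OPTIMALITY CONDITIONS FOR THE $C_M$-EMBEDDED PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xia, Strodiot and Nguyen characterized the locally largest Euclidean balls in a bounded region, defined by finitely many smooth constraints with nonzero gradients on the boundary, in two cases. In the first, the boundary bends strictly away from the tangent hyperplane, on the side opposite the ball, at every contact point. In the second, the contact points are isolated and the boundary near each stays on the ball's side. A short, self-contained proof of both characterizations is given. The two necessity statements follow together by expanding a square, and each sufficiency statement follows by exhibiting one point that blocks the displaced ball.

**Keywords.** Design centering, inscribed ball, contact points, convex hull, $C_M$-embedded problem.

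## 1. INTRODUCTION

The problem studied here is

$$\max_{z\in S}\ \varphi(z),\qquad \varphi(z)=\min_{w\in bd\,S}\|z-w\|^2, \tag{1.1}$$

where the norm is Euclidean and

$$S=\{z\in\mathbf R^n\mid f_\xi(z)\le f_\xi^o,\ \xi\in\Omega\}$$

is bounded and has interior points. The set $\Omega$ is finite, each $f_\xi$ is $C^1$, and $\nabla f_\xi(y)\ne0$ whenever the constraint $\xi$ is active at $y\in bd\,S$. The objective can also be written constraint by constraint, as in [1] (see Remark 3.3). Simple connectedness of $S$, assumed there, is not needed.

The main result of Xia, Strodiot and Nguyen [1] is a pair of necessary and sufficient conditions for local optimality, one at *strict $\vee$-points* and one at *$\wedge$-points*. These terms are defined in Section 2. The only earlier proof of the whole result known to me is that of [1], completed by [2]. It treats the four implications separately.

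- Necessity at strict $\vee$-points [1, Theorem 2.1] uses two nested contradictions and a subsequence of nearest points converging on one face of $S$.
- Necessity at $\wedge$-points [1, Lemma 2.5] uses the formula for the quasidifferential of $\varphi$.
- Sufficiency at $\vee$-points is quoted from [2, Theorem 2.4].
- Sufficiency at $\wedge$-points [1, Theorem 2.6] projects the displaced center onto a tangent hyperplane, intersects the projecting segment with the constraint surface, and extends the resulting estimate from a hyperplane to a half-space.

Related results belong to the theory of distance functions. A point in the convex hull of its nearest points is critical in the sense of Grove and Shiohama [3], and it is standard that other points admit an ascent direction. Arnal [4] classifies the critical points of the distance to a finite set. His Proposition 2.1 contains a short argument that also gives sufficiency at $\vee$-points, so no novelty is claimed for that step. Song, Yim and Monod [5] treat smooth boundaries under nondegeneracy assumptions, which are not made here. The principle that bending at the contacts decides what first-order information leaves open is also familiar in the study of immobilized bodies [6].

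The purpose of this paper is to prove the conditions of [1], at full strength, with fewer steps and tools. One direct computation, Theorem 2.1, replaces both necessity arguments, with no sequences, faces or derivatives of $\varphi$. For sufficiency at $\wedge$-points, a contact point is simply translated together with the center. Two ideas are kept from [1]: localization near the contact points by compactness, and selection of a contact point from a vanishing positive combination. The only result of convexity theory used is the separation of a point from a convex set.

The following notation, mostly that of [1], refers to a fixed $x\in int\,S$.

- $r=\varphi(x)^{1/2}>0$, and $B\subset S$ is the closed ball with center $x$ and radius $r$.
- $Y=B\cap bd\,S$ is the set of contact points. It is nonempty and compact, and $\|y-x\|=r$ for $y\in Y$.
- $co\,A$ and $\mathbf CA$ are the convex hull and the convex conical hull of $A$.
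- $L_{\mathbf CA}=\mathbf CA\cap(-\mathbf CA)$.
- $G(x;Q)=x-Q$ for $Q\subset Y$.
- $N^+=\{h\in\mathbf R^n\mid\langle x-y,h\rangle\ge0\text{ for all }y\in Y\}$.
- $\partial\varphi(x)=2\,co\,G(x;Y)$. This set is the quasidifferential used in [1] (Remark 3.2), but here it serves only as notation.

## 2. THE OPTIMALITY CONDITIONS

The only hyperplane supporting $B$ at $y\in Y$ is $\{w\mid\langle y-x,w-y\rangle=0\}$. The definitions of [1] therefore read as follows.

A point $y\in Y$ is of *open type* if, for some open ball $U_y$ centered at $y$,

$$\langle y-x,w-y\rangle\ge0\qquad\text{for all }w\in U_y\cap bd\,S. \tag{2.1}$$

It is *strict* if $U_y$ can be chosen so that equality holds only for $w=y$, and $U_y$ is then always so chosen. The center $x$ is a *(strict) $\vee$-point* if every contact point is of (strict) open type.

A point $y\in Y$ is of *closed type* if, for some open ball $U_y$ centered at $y$,

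$$\langle y-x,w-y\rangle\le0\qquad\text{for all }w\in U_y\cap bd\,S, \tag{2.2}$$

and $U_y\cap Y=\{y\}$. The last requirement will not be used. The set of closed-type points is denoted by $\hat P$, and $x$ is a *$\wedge$-point* if $\hat P=Y$.

The cone conditions of [1] describe the position of $x$ relative to a convex hull:

$$\dim N^+=0\iff x\in int\,co\,Y\iff\dim L_{\mathbf C\partial\varphi(x)}=n, \tag{2.3}$$

$$\dim L_{\mathbf CG(x;Q)}\ne0\iff x\in co\,Q\qquad(Q\subset Y). \tag{2.4}$$

Indeed, if $x\notin int\,co\,Y$, separation gives a nonzero $h\in N^+$, and the cone $\mathbf C\partial\varphi(x)=\mathbf C(x-Y)$ lies in a half-space. If $x\in int\,co\,Y$, this cone is $\mathbf R^n$, and so $N^+=\{0\}$. This proves (2.3). Since the vectors $x-y$ are nonzero, each side of (2.4) says that a nontrivial nonnegative combination of vectors $x-y$, $y\in Q$, vanishes.

The first theorem contains both necessity statements.

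**Theorem 2.1.** *Let $0\ne h\in N^+$, and suppose that every point of*

$$Y_h=\{y\in Y\mid\langle x-y,h\rangle=0\}$$

*is of open type. Then $\varphi(x+th)\ge\varphi(x)$ for all small $t>0$. The inequality is strict if every point of $Y_h$ is strict, in particular if $Y_h=\emptyset$.*

**Proof.** The open half-space $W=\{w\mid\langle x-w,h\rangle>0\}$ and the balls $U_y$, $y\in Y_h$, cover $Y$. The part of $bd\,S$ that they leave uncovered is compact and disjoint from $B$. Hence it is disjoint from $B+th$ for all small $t>0$. Fix such a $t$.

For $w\in W\cap bd\,S$,

$$\|x+th-w\|^2>\|x-w\|^2\ge r^2 .$$

For $w\in U_y\cap bd\,S$ with $y\in Y_h$, squaring $x+th-w=(x-y)+(y+th-w)$ gives

$$\|x+th-w\|^2=r^2+2\langle y-x,w-y\rangle+\|y+th-w\|^2 . \tag{2.5}$$

By (2.1), both terms added to $r^2$ are nonnegative. If $y$ is strict, the first is positive when $w\ne y$, and the second is positive when $w=y$. Taking the minimum over the compact set $bd\,S$ proves both assertions. □

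The next inequality is classical, being a form of the mean–variance identity for points on a sphere. It needs no assumption on the types of the contact points.

**Lemma 2.2.** *If $x+h\in S\cap co\,Y$, then $\varphi(x+h)\le\varphi(x)-\|h\|^2$.*

**Proof.** Since $h$ is a convex combination of vectors $y-x$ with $y\in Y$, one of them satisfies $\langle y-x,h\rangle\ge\|h\|^2$. For this $y$,

$$\varphi(x+h)\le\|x+h-y\|^2=r^2-2\langle y-x,h\rangle+\|h\|^2\le r^2-\|h\|^2.\qquad\square$$

**Optimality Condition 2.3** ([1, Theorem 2.1, Remark 2.2 and Condition 2.3]). *A strict $\vee$-point $x$ is locally optimal for (1.1) if and only if*

$$\dim N^+=0,\qquad\text{or equivalently}\qquad\dim L_{\mathbf C\partial\varphi(x)}=n .$$

*At any $\vee$-point, strict or not, the same condition characterizes strict local optimality.*

**Proof.** If $N^+=\{0\}$, then $co\,Y$ is a neighborhood of $x$ by (2.3), and $x$ is strictly locally optimal by Lemma 2.2. Otherwise, apply Theorem 2.1 to a nonzero $h\in N^+$. It excludes strict local optimality at a $\vee$-point, and local optimality at a strict $\vee$-point. □

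In Lemma 2.2 the ball centered at $x+h$ is blocked by a contact point $y$. For closed-type points it is blocked by $y+h$.

**Theorem 2.4** ([1, Theorem 2.6]). *If $\dim L_{\mathbf CG(x;\hat P)}\ne0$, then $x$ is locally optimal for (1.1), whatever the types of the other contact points.*

**Proof.** For $y\in\hat P$, consider the open half-ball

$$V_y=\{w\in U_y\mid\langle y-x,w-y\rangle>0\}.$$

A constraint function active at $y$ attains its maximum over $B$ at $y$, so its nonzero gradient there is a positive multiple of $y-x$. Thus $y+s(y-x)\in V_y\setminus S$ for small $s>0$. Since $V_y$ is connected and misses $bd\,S$ by (2.2), it lies entirely outside $S$. Hence $cl\,V_y$ misses $int\,S$.

By (2.4), $x$ is a convex combination $\sum\lambda_iy_i$ of finitely many points of $\hat P$. Let $\|h\|$ be smaller than $r$ and than the radii of the balls $U_{y_i}$. Since $\sum\lambda_i\langle y_i-x,h\rangle=0$, some $y=y_i$ has $\langle y-x,h\rangle\ge0$. Then $y+h\in cl\,V_y$, so $y+h\notin int\,S$. The segment from $x+h\in S$ to $y+h$ therefore meets $bd\,S$. Its length is $r$, and so $\varphi(x+h)\le r^2=\varphi(x)$. □

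**Optimality Condition 2.5** ([1, Lemma 2.5 and Condition 2.7]). *A $\wedge$-point $x$ is locally optimal for (1.1) if and only if*

$$\dim L_{\mathbf CG(x;Y)}\ne0 .$$

*The condition is necessary at every $x\in int\,S$.*

**Proof.** Sufficiency is Theorem 2.4 with $\hat P=Y$. If the condition fails, then by (2.4) $x$ lies outside the compact convex set $co\,Y$. Strict separation gives $h$ with $\langle x-y,h\rangle>0$ for all $y\in Y$. Theorem 2.1, with $Y_h=\emptyset$, shows that $x$ is not locally optimal. □

## 3. OTHER RESULTS

The proof of the two conditions is complete. This section records a by-product and checks that the conventions of Section 1 agree with those of [1].

**Remark 3.1 (mixed contact points).** Suppose that each contact point is of closed type or of strict open type. Let $h\in N^+$ be nonzero, with $\langle x-y,h\rangle>0$ for all $y\in\hat P$. Then $h$ is an ascent direction by Theorem 2.1.

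A statement of this kind appears in [1, Remark 2.4], without proof and without mention of strictness. Strictness cannot be omitted. With $u_+=\max\{u,0\}$, take

$$S=\{(u,v)\mid \pm v\le1+u_+^3,\ (u+2)^2+v^2\le9\},\qquad x=(0,0).$$

Here $r=1$, $\hat P=\{(1,0)\}$, and the other contact points $(0,\pm1)$ are of open type but not strict. The direction $h=(-1,0)$ satisfies the inequalities above. Yet near $x$ the distance to $bd\,S$ is at most $1-|v|$ for $u\le0$ and at most $1-u$ for $u>0$, so $x$ is locally optimal.

**Remark 3.2 (the quasidifferential).** In [1], $\partial\varphi(x)$ is the compact convex set for which $\varphi'(x;h)=\min_{u\in\partial\varphi(x)}\langle u,h\rangle$ for all $h$. Danskin's standard argument [7] shows that it equals $2\,co\,G(x;Y)$. Put $m=\min_{y\in Y}\langle x-y,h\rangle$, and let $w_t\in bd\,S$ be nearest to $x+th$. For small $t>0$,

$$2\langle x-w_t,h\rangle\le\frac{\varphi(x+th)-\varphi(x)}{t}\le2m+t\|h\|^2 .$$

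Every cluster point of $w_t$ as $t\downarrow0$ belongs to $Y$. Hence $\varphi'(x;h)=2m$, as required.

**Remark 3.3 (the objective).** In [1] the objective is introduced as the squared distance to the union of the sets

$$D_\xi=\{y\mid f_\xi(y)\ge f_\xi^o,\ f_\eta(y)\le f_\eta^o\text{ for }\eta\ne\xi\},$$

and is then identified with $\varphi$ (see formula (2.9) there). Nothing is lost by this identification.

The union contains $bd\,S$ and meets $int\,S$ exactly in the compact, possibly empty, set $Z$ of points of $S$ where some active constraint has zero gradient. On $S$, the original objective is therefore $\min\{\varphi,d^2(\cdot,Z)\}$. At a $\vee$-point or a $\wedge$-point, all nearest points lie on $bd\,S$ by definition, so this objective coincides with $\varphi$ near $x$. Under the hypothesis of Theorem 2.4, at least one nearest point lies on $bd\,S$. The objective then equals $\varphi$ at $x$ and is at most $\varphi$ elsewhere, so local optimality carries over.
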